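\documentclass[a4paper]{amsart}
\usepackage{mathrsfs,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newcommand\rel[1]{\mathbb{#1}}
\newcommand\group{\mathscr G}
\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\pol}{Pol}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\word}{word}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Sandwiches inside and outside the Bodirsky-Pinsker class]{Countably categorical sandwiches inside and outside the Bodirsky-Pinsker class}
\author{Claude}
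\date{Autonomous unpublished manuscript}

\begin{abstract}
Mottet showed that a finite promise CSP can have a tractable $\omega$-categorical sandwich although all its finite sandwiches are NP-hard. We strengthen this separation. We give a template on four elements that has a tractable $\omega$-categorical sandwich, and for which every sandwich that is a reduct of a homogeneous structure in a finite relational signature is NP-hard. This covers the whole scope of the Bodirsky-Pinsker conjecture. The template has unbounded width; it is solved by singleton AIP and not by BLP+AIP. We also prove that singleton arc consistency admits no such example: it solves a finite promise CSP exactly when one fixed temporal structure pp-constructs the template.
\end{abstract}
\maketitle

\section{Introduction}

The constraint satisfaction problem of a relational structure $\rel C$, written $\CSP(\rel C)$, asks whether a given finite structure has a homomorphism to $\rel C$. Its complexity is classified when $\rel C$ is finite. This paper compares two extensions of the finite setting.

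The first extension is the \emph{promise} CSP. Given finite structures $\rel A\to\rel B$, the problem $\PCSP(\rel A,\rel B)$ is to tell the inputs that map to $\rel A$ from those that do not map to $\rel B$.

The second extension allows $\rel C$ to be infinite but \emph{$\omega$-categorical}. Much of the work in this direction concerns the smaller class of reducts of finitely bounded homogeneous structures. This class contains all finite structures, and it is the scope of the dichotomy conjecture of Bodirsky and Pinsker.

The two extensions are linked by \emph{sandwiches}, that is, structures $\rel C$ with $\rel A\to\rel C\to\rel B$. Any algorithm for $\CSP(\rel C)$ then solves $\PCSP(\rel A,\rel B)$. We call a sandwich tractable or NP-hard if its CSP is so, and we ask how complicated a tractable sandwich has to be.

\subsection{Tractability beyond finite homogeneity}

Barto~\cite{Barto} proved that 1-in-3 versus not-all-equal, which has a tractable sandwich over the integers, has only NP-hard finite sandwiches. Mottet~\cite[Theorem 2]{Mottet} obtained the same separation with an $\omega$-categorical tractable sandwich. His template has width $4$ and is not solved by BLP+AIP, and he gives a variant that is solved by singleton AIP. Pinsker, Rydval, Sch\"obi, Spiess and Winkler~\cite{PRSSW} then produced such separations from every non-trivial tractable structure in the Bodirsky-Pinsker class, up to Datalog reductions.

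In these last two works the tractable sandwich belongs to the Bodirsky-Pinsker class. Their results therefore leave the possibility that this class solves every finite promise CSP that $\omega$-categorical structures can solve. Our main result excludes this, unless $\mathrm P=\mathrm{NP}$. Call a structure \emph{finitely homogeneous} if it is homogeneous in a finite relational signature; no finite boundedness is required.

\begin{theorem}\label{main}
There is a PCSP template $(\rel A,\rel B)$ on four elements such that:
\begin{itemize}
\item singleton AIP solves $\PCSP(\rel A,\rel B)$,
\item $(\rel A,\rel B)$ has a tractable $\omega$-categorical sandwich,
\item every reduct of a finitely homogeneous structure that pp-constructs $(\rel A,\rel B)$ also pp-constructs all finite structures; in particular, every sandwich that is finite or in the Bodirsky-Pinsker class is NP-hard,
\item BLP+AIP does not solve $\PCSP(\rel A,\rel B)$.
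\end{itemize}
\end{theorem}

The tractable sandwich comes from the infinite-dimensional vector space over $\Z_2$. As in~\cite{Mottet}, we take a finite part of the sandwich for $\rel A$, and a finite quotient defined with the help of a linear order for $\rel B$.

The main work is in the third item. The lower bounds for finite sandwiches in~\cite{Barto,Mottet} use cyclic polymorphisms, which tractable infinite structures need not have. We use instead that a finitely homogeneous structure cannot recognise a long linear dependency. This observation also underlies Macpherson's theorem that such structures interpret no infinite group~\cite{Macpherson}. Here it forces the sandwich to accept additional instances, and we show that accepting them is NP-hard.

\subsection{Sandwiches for singleton algorithms}

Unlike the template of~\cite[Theorem 2]{Mottet}, ours does not have bounded width. Mottet derives his width bound from singleton arc consistency. Our second result shows that this algorithm is incompatible with the third item of Theorem~\ref{main}, because \emph{every} finite template that it solves has a tractable sandwich in the Bodirsky-Pinsker class. Let
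\[\rel O=(\Q;\ x\leq y,\ x\neq y,\ x=y\Rightarrow u=v),\qquad
\rel V_p=(V_p;\ x+y=z,\ x\neq0,\ x=0\Rightarrow y=0),\]
where $p$ is a prime and $V_p$ is the space of finitely supported sequences over $\Z_p$.

\begin{theorem}\label{singleton}
Let $(\rel A,\rel B)$ be a finite PCSP template.
\begin{itemize}
\item Singleton arc consistency solves $\PCSP(\rel A,\rel B)$ if, and only if, $\rel O$ pp-constructs $(\rel A,\rel B)$. In this case there is a sandwich in the Bodirsky-Pinsker class whose CSP is in Datalog.
\item The singleton $\Z_p$ relaxation solves $\PCSP(\rel A,\rel B)$ if, and only if, $\rel V_p$ pp-constructs $(\rel A,\rel B)$. In this case there is a tractable $\omega$-categorical sandwich.
\end{itemize}
\end{theorem}

The second item is a simple observation, which explains where to look for the template of Theorem~\ref{main}. In the first item, the substance is the passage from the algorithm to the sandwich. The opposite passage, from temporal structures to singleton algorithms, was studied by Mottet~\cite{Mottet} and Zhuk~\cite{Zhuk}. The closest earlier result is due to Rydval and Spiess~\cite{RS}, who obtain Ord-Horn sandwiches for the finite samples of temporal CSPs definable in fixed-point logic. Theorem~\ref{singleton} assumes no temporal origin of the template.

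The proof borrows three ideas. Runs of a singleton algorithm are recorded as sequences, following Chen, Dalmau and Gru{\ss}ien~\cite{CDG} and Ciardo and \v Zivn\'y~\cite{CLAP}. The finiteness of $\rel B$ is exploited by a Ramsey argument on such sequences, which Zhuk~\cite{Zhuk} did with the Hales-Jewett theorem. Finally, orderings of the subsets of a domain appear in Brady's ``vague solutions'' (see~\cite{Brady}), a reformulation of the weak Prague instances of Barto and Kozik~\cite{BK}.

\section{Definitions}

We write $[n]=\{1,\dots,n\}$. Structures are relational, have a finite signature, and are at most countable. A \emph{PCSP template} is a pair $(\rel A,\rel B)$ with a homomorphism $\rel A\to\rel B$.

A \emph{pp-formula} is an existentially quantified conjunction of atoms and equalities. A \emph{pp-power} of $\rel C$ is a structure on some $C^d$ whose relations are defined in $\rel C$ by pp-formulas. We say that $\rel C$ \emph{pp-constructs} $(\rel A,\rel B)$ if one of its pp-powers is a sandwich for $(\rel A,\rel B)$, and that it pp-constructs $\rel A$ if it pp-constructs $(\rel A,\rel A)$. Such constructions compose and yield polynomial-time reductions. The structure
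\[\rel T=(\{0,1\};\{(1,0,0),(0,1,0),(0,0,1)\})\]
has an NP-hard CSP and pp-constructs every finite structure~\cite{BOP,BBKO}. By compactness, a structure maps to a given finite structure as soon as all its finite substructures do.

\subsection{Countably categorical structures}

A permutation group is \emph{oligomorphic} if it has finitely many orbits of $m$-tuples for each $m$, and $\rel C$ is \emph{$\omega$-categorical} if $\aut(\rel C)$ is oligomorphic. This property passes to pp-powers. A relation is pp-definable in an $\omega$-categorical structure exactly when all polymorphisms of the structure preserve it~\cite{BN}.

A structure is \emph{homogeneous} if the isomorphisms between its finite substructures extend to automorphisms. It is \emph{finitely bounded} if its finite substructures are described by finitely many forbidden substructures. A \emph{reduct} of $\rel H$ is a structure on the same domain whose relations are first-order definable in $\rel H$.

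For $m\geq2$, we call a permutation group \emph{$m$-determined} if two $m$-tuples lie in one orbit whenever, for every $i\in[m]$, they lie in one orbit after their $i$th entries are deleted.

\subsection{Polymorphisms}

For a finite set $N$, a \emph{polymorphism} of $(\rel A,\rel C)$ of arity $N$ is a homomorphism $f\colon\rel A^N\to\rel C$. These maps form the set $\pol(\rel A,\rel C)$. For $\pi\colon N\to N'$, the \emph{minor} $f^\pi$ is the polymorphism of arity $N'$ given by $f^\pi(a)=f(a\circ\pi)$.

\subsection{Algorithmic notions}

Let $\rel A$ and $\rel X$ be finite structures of the same signature. The \emph{sites} of $\rel X$ are its elements $x$, with label set $L_x=A$, and its constraints $c=(R,(x_1,\dots,x_r))$, with label set $L_c=R^{\rel A}$.

An \emph{arc consistent family} consists of non-empty sets $P_s\subseteq L_s$ such that $\pr_i(P_c)=P_{x_i}$ for every constraint $c$ as above and every $i\in[r]$. Its \emph{support} at $s$ is $P_s$. For $K=\Z$ or $K=\Z_p$, a \emph{$K$-solution} consists of maps $\lambda_s\colon L_s\to K$, each with sum $1$, such that
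\[\lambda_{x_i}(a)=\sum_{b\in L_c,\ b_i=a}\lambda_c(b)\]
for all $c$, $i$ and $a\in A$. Its support at $s$ is the set on which $\lambda_s$ is non-zero.

A non-empty finite list of such objects is \emph{complete at $s$} if, whenever $a$ is in the support at $s$ of some member, some member has support exactly $\{a\}$ at $s$. The instance $\rel X$ is accepted by
\begin{itemize}
\item \emph{singleton arc consistency} if some list of arc consistent families is complete at all sites,
\item the \emph{singleton $\Z_p$ relaxation} if some list of $\Z_p$-solutions is complete at all sites,
\item \emph{singleton AIP} if some list of $\Z$-solutions is complete at all $x\in X$.
\end{itemize}
An algorithm \emph{solves} $\PCSP(\rel A,\rel B)$ if every instance that it accepts maps to $\rel B$.

Singleton AIP is the algorithm of~\cite{Mottet}. That paper also defines singleton arc consistency with completeness at the elements only. The two versions of singleton arc consistency solve the same finite templates~\cite[Table 1]{Zhuk}.

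About BLP+AIP we need one fact~\cite{BGWZ}. If it solves the PCSP of a finite template, then for every $\ell$ the template has a polymorphism of arity $2\ell+1$ that is invariant under permutations of its first $\ell+1$ arguments and of its last $\ell$ arguments.

\subsection{Two Ramsey theorems}

A \emph{line} of length $n$ over a finite alphabet $\Sigma$ is a word $w$ of length $n$ over $\Sigma\cup\{*\}$ that contains $*$. We write $w(a)$ for the result of substituting $a$ for $*$. The Hales-Jewett theorem~\cite{HJ} states that for all $\Sigma$ and $r$ there is $n$ such that every $r$-colouring of $\Sigma^n$ is constant on $\{w(a)\mid a\in\Sigma\}$ for some line $w$.

A surjection $\rho\colon[n]\to[k]$ is \emph{rigid} if $\min\rho^{-1}(1)<\dots<\min\rho^{-1}(k)$. The Graham-Rothschild theorem~\cite{GR}, applied once for each $k\leq n$, gives the following. For all $n$ and $r$ there is $M$ such that, for every $r$-colouring of the rigid surjections $[M]\to[k]$ with $k\leq n$, there is a rigid $w\colon[M]\to[n]$ for which the colour of $\rho\circ w$, for rigid $\rho\colon[n]\to[k]$, depends only on $k$.

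\section{Sandwiches for Singleton Algorithms}

Throughout this section $(\rel A,\rel B)$ is an arbitrary finite template. We begin with standard properties of the two structures in Theorem~\ref{singleton}.

\begin{lemma}\label{tractable}
Every pp-power of $\rel O$ is in the Bodirsky-Pinsker class, and its CSP is in Datalog. Every pp-power of $\rel V_p$ is $\omega$-categorical, and its CSP is in P.
\end{lemma}
\begin{proof}
Equip $\Q^d$ with the binary relations $x_i<y_j$ and $x_i=y_j$ for $i,j\in[d]$. This structure is homogeneous and has bounds of size at most $3$. Every pp-power of $\rel O$ on $\Q^d$ is one of its reducts.

The relations of $\rel O$ are Ord-Horn~\cite{NB}. Given an instance, a Datalog program computes the least preorder that contains the $\leq$-constraints and whose equivalence is closed under the implication constraints. It rejects if two equivalent variables are constrained to differ. Otherwise, any linear extension of the quotient order gives a solution. Solvability in Datalog passes to pp-powers~\cite{ABD}.

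The general linear group of $V_p$ is oligomorphic and preserves $\rel V_p$. Given an instance of $\CSP(\rel V_p)$, consider its linear equations over $\Z_p$. As long as there is a constraint $x=0\Rightarrow y=0$ for which the equations imply $x=0$ but not $y=0$, add the equation $y=0$. Reject if the final system implies $x=0$ for a variable constrained by $x\neq0$. Otherwise, use a basis of the solution space as the coordinates of an assignment into $V_p$. This assignment vanishes exactly on the variables forced to be $0$, so it is a solution.
\end{proof}

\subsection{From sandwiches to algorithms}

\begin{lemma}\label{converse}
If $\rel O$ pp-constructs $(\rel A,\rel B)$, then singleton arc consistency solves $\PCSP(\rel A,\rel B)$. The same holds for $\rel V_p$ and the singleton $\Z_p$ relaxation.
\end{lemma}
\begin{proof}
Let $\rel C$ be a sandwich that is a pp-power of $\rel O$, and fix $e\colon\rel A\to\rel C$. Let $P^1,\dots,P^M$ be a list witnessing that $\rel X$ is accepted, and put $D_s=\bigcup_jP^j_s$. For $v\colon L_s\to\Q$ define
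\[\hat v=\bigl(\max\{v(a)\mid a\in P^j_s\}\bigr)_{j\in[M]}\in\Q^M.\]
Order $\Q^M$ lexicographically, and identify it with a subset of $\Q$ through an order embedding. If $v\leq w$ pointwise, then $\hat v\leq\hat w$. Since the list is complete, $\hat v=\hat w$ holds exactly when $v$ and $w$ agree on $D_s$. Hence every atomic formula over $\rel O$ that holds pointwise for some functions on $L_s$ also holds for their images under $v\mapsto\hat v$.

Send $x\in X$ to the tuple obtained by applying this operation, at the site $x$, to the coordinate functions of $e$. Consider a constraint $c=(R,(x_1,\dots,x_r))$. For each $b\in R^{\rel A}$ choose witnesses for the pp-formula expressing $e(b)\in R^{\rel C}$. Every variable of this formula thus becomes a function on $L_c$, and all its atoms hold pointwise. Arc consistency gives $\widehat{v\circ\pr_i}=\hat v$, where the left side is computed at $c$ and the right side at $x_i$. So the constraint is satisfied, and $\rel X\to\rel C\to\rel B$.

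For $\rel V_p$ and a list $\lambda^1,\dots,\lambda^M$, let $D_s$ be the union of the supports at $s$, and put $\hat v=(\sum_a\lambda_s^j(a)v(a))_j\in V_p^M\cong V_p$. This operation is linear and satisfies $\widehat{v\circ\pr_i}=\hat v$. Moreover, $\hat v=0$ exactly when $v$ vanishes on $D_s$. The rest of the argument is unchanged.
\end{proof}

\subsection{Templates solved by singleton arc consistency}

For a finite set $N$, let $\Theta_N$ be the set of maps $t\colon2^N\to\Q$ such that
\begin{enumerate}
\item $t(P)\leq t(Q)$ whenever $P\supseteq Q$,
\item $t(N)\neq t(\emptyset)$,
\item $t(P)=t(Q)$ implies $t(P')=t(Q')$ whenever $P'\triangle Q'\subseteq P\triangle Q$.
\end{enumerate}
This set is pp-definable in $\rel O$. For $\pi\colon N\to N'$, the map $t^\pi(P)=t(\pi^{-1}(P))$ belongs to $\Theta_{N'}$.

Let $D_t=\{a\in N\mid t(\{a\})\neq t(\emptyset)\}$. Condition (3) gives
\[t(P)=t(Q)\iff P\cap D_t=Q\cap D_t,\]
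where the implication from right to left follows by changing one element at a time. In particular $D_t\neq\emptyset$ and $D_{t^\pi}=\pi(D_t)$. Let $\word(t)$ list the non-empty subsets of $D_t$ in increasing order of $t$.

For a word $\tau$, let $\red(\tau)$ be the word that keeps only the first occurrence of each letter. A map $\pi$ acts on words of subsets by taking the image of each letter.

\begin{lemma}\label{first-occurrence}
For $t\in\Theta_N$ and $\pi\colon N\to N'$, we have $\red(\pi(\word(t)))=\word(t^\pi)$.
\end{lemma}
\begin{proof}
The letters on both sides are the non-empty sets $Q\subseteq\pi(D_t)$. Among the subsets of $D_t$ with image $Q$, the largest is $\pi^{-1}(Q)\cap D_t$. By (1), it comes first among them in $\word(t)$. Its value under $t$ is $t^\pi(Q)$.
\end{proof}

\begin{proposition}\label{ordhorn}
If singleton arc consistency solves $\PCSP(\rel A,\rel B)$, then $\rel O$ pp-constructs $(\rel A,\rel B)$.
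\end{proposition}
\begin{proof}
Let $\rel C$ be the pp-power of $\rel O$ whose elements are the maps $2^A\to\Q$ and whose relations are
\[R^{\rel C}=\{(t^{\pr_1},\dots,t^{\pr_r})\mid t\in\Theta_{R^{\rel A}}\}.\]
For $a\in N$, define $t_a\in\Theta_N$ by $t_a(P)=0$ if $a\in P$ and $t_a(P)=1$ otherwise. Since $t_a^\pi=t_{\pi(a)}$, the map $a\mapsto t_a$ is a homomorphism $\rel A\to\rel C$. It remains to map $\rel C$ to $\rel B$.

A non-empty word of non-empty subsets of $N$ is \emph{skeletal over $N$} if every element that occurs in a letter also occurs as a singleton letter. For $M\geq1$, let $\rel F_M$ be the following finite structure. Its elements are the skeletal words of length $M$ over $A$. Its relation $R$ consists of the tuples $(\pr_1(\tau),\dots,\pr_r(\tau))$, where $\tau$ is skeletal of length $M$ over $R^{\rel A}$.

Choose one such $\tau$ for each constraint of $\rel F_M$. Every site now carries a skeletal word. The $j$th letters of these words form an arc consistent family, and the list of these $M$ families is complete at every site. By assumption, $\rel F_M\to\rel B$ for every $M$.

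Choose $n$ at least $2^{|A|}$ and at least $2^{|R^{\rel A}|}$ for all $R$. Let $q$ be the number of repetition-free skeletal words over $A$. Take $M$ from the Graham-Rothschild theorem for $n$ and $|B|^q$ colours, and fix $g\colon\rel F_M\to\rel B$. Colour a rigid surjection $u\colon[M]\to[k]$ by the function $\sigma\mapsto g(\sigma\circ u)$, defined on the repetition-free skeletal words $\sigma$ of length $k$ over $A$. Let $w\colon[M]\to[n]$ be given by the theorem.

Every skeletal word $\tau$ of length $n$ over $A$ factors as $\red(\tau)\circ\rho$ with $\rho$ rigid. Hence $g(\tau\circ w)$ depends only on $\red(\tau)$, and we denote it by $\bar g(\red(\tau))$.

Send $t\in\Theta_A$ to $\bar g(\word(t))$. The other elements of $\rel C$ occur in no tuple and can be sent anywhere. Given $t\in\Theta_{R^{\rel A}}$, extend $\word(t)$ to a word $\tau$ of length $n$ by repeating its last letter. By Lemma~\ref{first-occurrence}, the image of $t^{\pr_i}$ is $g(\pr_i(\tau\circ w))$. The word $\tau\circ w$ is skeletal over $R^{\rel A}$, so these images form a tuple of $R^{\rel B}$.
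\end{proof}

\subsection{Templates solved by the singleton $\Z_p$ relaxation}

\begin{proposition}\label{affine}
If the singleton $\Z_p$ relaxation solves $\PCSP(\rel A,\rel B)$, then $\rel V_p$ pp-constructs $(\rel A,\rel B)$.
\end{proposition}
\begin{proof}
Let $\Xi_N$ consist of the non-zero maps $t\colon N\to V_p$ for which the family $(t(a))_{a\in\supp t}$ is linearly independent. This set is pp-defined in $\rel V_p$ by $\sum_at(a)\neq0$ together with the implications $\sum_a\mu(a)t(a)=0\Rightarrow t(b)=0$, for all $\mu\colon N\to\Z_p$ and $b\in\supp\mu$. For $\pi\colon N\to N'$, the map $t^\pi(b)=\sum_{\pi(a)=b}t(a)$ belongs to $\Xi_{N'}$.

Define $\rel C$ on $V_p^A$ by $R^{\rel C}=\{(t^{\pr_1},\dots,t^{\pr_r})\mid t\in\Xi_{R^{\rel A}}\}$. We get $\rel A\to\rel C$ by sending $a$ to the map that takes a fixed non-zero value at $a$ and vanishes elsewhere.

Let $\rel X$ be a finite substructure of $\rel C$; we show that $\rel X\to\rel B$. We may assume that $\rel X$ is connected and has a constraint. After choosing witnesses for the constraints, every site $s$ carries some $t_s\in\Xi_{L_s}$, and $\sum_at_s(a)$ does not depend on $s$. For each $s$ and $a\in\supp t_s$, choose a linear form $\varphi$ that is $1$ on $t_s(a)$ and $0$ on $t_s(b)$ for $b\neq a$. Then $(\varphi\circ t_{s'})_{s'}$ is a $\Z_p$-solution. These solutions form a list that is complete at all sites, so $\rel X\to\rel B$. By compactness, $\rel C\to\rel B$.
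\end{proof}

Theorem~\ref{singleton} follows from Lemmas~\ref{tractable} and~\ref{converse} and Propositions~\ref{ordhorn} and~\ref{affine}.

\section{A PCSP template from a vector space}

\begin{definition}
For a vector space $E$ over $\Z_2$, let $\rel W(E)$ be the structure on $E\times E$ with two unary relations and one relation of arity $64$:
\begin{align*}
U&=\{(x,y)\mid x\neq0\},\\
I&=\{(x,y)\mid x=0\Rightarrow y=0\},\\
R&=\bigl\{\bigl((\ell(v),\ell(w))\bigr)_{v,w\in\Z_2^3}\bigm|\ell\colon\Z_2^3\to E\text{ linear}\bigr\}.
\end{align*}
For $0\neq x\in V_2$, let $\nu(x)$ be the first position at which $x$ is non-zero. Define $\eta\colon V_2\times V_2\to\Z_2^2$ by
\[\eta(x,y)=\begin{cases}(1,y_{\nu(x)})&\text{if }x\neq0,\\(0,1)&\text{if }x=0\text{ and }y\neq0,\\(0,0)&\text{if }x=y=0.\end{cases}\]
From now on, $\rel A=\rel W(\Z_2)$, and $\rel B$ is the structure on $\Z_2^2$ whose relations are the images under $\eta$ of the relations of $\rel W(V_2)$.
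\end{definition}

We have $\rel A\to\rel W(V_2)\to\rel B$, and $\rel W(V_2)$ is a pp-power of $\rel V_2$. In both $\rel A$ and $\rel B$, the unary relations are $U=\{(1,0),(1,1)\}$ and $I=U\cup\{(0,0)\}$.

\subsection{Charts}

Let $E$ be a finite vector space over $\Z_2$, and let $\rel C$ have the signature of $\rel A$. A \emph{chart} on $E$ in $\rel C$ is a map $f\colon E\times E\to C$ that preserves $R$. Being a chart is a conjunction of atomic conditions on the values of $f$, so pp-formulas may quantify existentially over charts. If $\alpha\colon E'\to E$ is linear, then $f\alpha\colon(v,w)\mapsto f(\alpha(v),\alpha(w))$ is a chart on $E'$.

We identify $A^N$ with $\Z_2^N\times\Z_2^N$. Every $f\in\pol(\rel A,\rel C)$ of arity $N$ is then a chart on $\Z_2^N$. Writing $\mathbf 1$ for the all-one vector, it also satisfies
\begin{equation}\label{unary}
f(\mathbf 1,\mathbf 1)\in U^{\rel C},\qquad f(v,w)\in I^{\rel C}\ \text{ whenever }\supp w\subseteq\supp v.
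\end{equation}
The unit vectors of $\Z_2^N$ are denoted by $\delta_i$.

\begin{lemma}\label{charts}
Let $g$ be a chart on $E$ in $\rel B$, and let $K=\{v\in E\mid g(v,v)\notin U^{\rel B}\}$.
\begin{enumerate}
\item If $v\in K$, then $g(v,w)\notin U^{\rel B}$ for all $w$. If $v\notin K$, then there is a linear form $\varphi$ on $E$ with $\varphi(v)=1$ and $g(v,w)=(1,\varphi(w))$ for all $w$.
\item $K$ is closed under addition.
\item If $v\in K$ and $g(v,w)\in I^{\rel B}$, then $w\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $v,w,w'\in E$, let $\ell\colon\Z_2^3\to E$ send the unit vectors to $v,w,w'$. By the definition of $R^{\rel B}$, there is a linear $\ell'\colon\Z_2^3\to V_2$ with $g(\ell(a),\ell(b))=\eta(\ell'(a),\ell'(b))$ for all $a,b$. Let $x,y,y'$ be the images of the unit vectors under $\ell'$. Then $v$, $w$ and $v+w$ belong to $K$ exactly when $x$, $y$ and $x+y$, respectively, are zero. This gives (2). It also gives (3), since $\eta(0,y)\in I^{\rel B}$ forces $y=0$.

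For (1), the values of $g(v,\cdot)$ at $v,w,w',w+w'$ are the values of $\eta(x,\cdot)$ at $x,y,y',y+y'$. If $x=0$, none of them is in $U^{\rel B}$. Otherwise all of them are, and their second coordinates are $1$, $y_{\nu(x)}$, $y'_{\nu(x)}$ and $y_{\nu(x)}+y'_{\nu(x)}$.
\end{proof}

\subsection{Relaxations}

\begin{proposition}\label{saip}
Singleton AIP solves $\PCSP(\rel A,\rel B)$.
\end{proposition}
\begin{proof}
Let $\lambda^1,\dots,\lambda^M$ witness that $\rel X$ is accepted. Put $\sigma_j(x)=\sum_{a\in A}\lambda^j_x(a)\,a\in\Z_2^2$. The relation $R^{\rel A}$ is a linear subspace of $(\Z_2^2)^{64}$, so each $\sigma_j$ preserves $R$. Taking $\sigma_1,\dots,\sigma_M$ as coordinates, we obtain a map $\sigma\colon X\to V_2\times V_2$ that preserves $R$.

Suppose that $x$ is subject to a unary constraint. All supports at $x$ are then contained in the corresponding relation of $\rel A$. If one of them contains some $a\in U^{\rel A}$, completeness gives $\sigma_j(x)=a$ for some $j$, and so $\sigma(x)$ is in both $U$ and $I$. Otherwise the constraint is $I$, every support at $x$ is $\{(0,0)\}$, and $\sigma(x)=(0,0)\in I$. Hence $\rel X\to\rel W(V_2)\to\rel B$.
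\end{proof}

\begin{proposition}\label{blpaip}
BLP+AIP does not solve $\PCSP(\rel A,\rel B)$.
\end{proposition}
\begin{proof}
Otherwise some $g\in\pol(\rel A,\rel B)$ of arity $5$ is symmetric in the blocks $\{1,2,3\}$ and $\{4,5\}$. Let $K$ be as in Lemma~\ref{charts}. Since $\mathbf 1\notin K$, some $\delta_i$ is not in $K$. Choose $j\neq i$ in the block of $i$, and let $v=\delta_i+\delta_j$. By~\eqref{unary} and Lemma~\ref{charts}(3), $v\notin K$. By Lemma~\ref{charts}(1), the second coordinates of $g(v,\delta_i)$ and $g(v,\delta_j)$ have sum $1$. But exchanging the arguments $i$ and $j$ shows that $g(v,\delta_i)=g(v,\delta_j)$.
\end{proof}

We note that the template expresses linear equations over $\Z_2$. For a chart $f$ on $\Z_2^3$ with $f(\delta_1,\delta_1)\in U$, consider the element $f(\delta_1,\delta_1)$ and the triple $(f(\delta_1,\delta_2),f(\delta_1,\delta_3),f(\delta_1,\delta_2+\delta_3))$. In both $\rel A$ and $\rel B$, their second coordinates range over the solutions of $x=1$ and of $x+y+z=0$. This is why $\PCSP(\rel A,\rel B)$ has unbounded width.

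\section{Proof of Theorem~\ref{main}}

We prove the lower bound under a weaker assumption than finite homogeneity.

\begin{theorem}\label{hard}
Let $\rel A\to\rel C\to\rel B$. Suppose that some oligomorphic group $\group\leq\aut(\rel C)$ is $m$-determined for some $m\geq2$. Then $\rel C$ pp-constructs $\rel T$.
\end{theorem}

Fix such $\rel C$, $\group$ and $m$, and fix a homomorphism $h\colon\rel C\to\rel B$. We first exhibit a pp-formula that forces a vector to vanish in $\rel W(V_2)$ but has additional solutions in $\rel C$. These solutions allow us to encode $\rel T$ next to certain elements, which we call null. If some null element lies in $U^{\rel C}$, we are done. Otherwise the null elements give each polymorphism a non-empty support of bounded size, and this leads to a second encoding of $\rel T$.

\subsection{Long linear dependencies}

Let $E_1$ have basis $u,b_1,\dots,b_m$, and let $b=b_1+\dots+b_m$. Let $E_2=E_1/\langle b\rangle$, with quotient map $v\mapsto\bar v$. Let $\zeta(x)$ be the pp-formula stating that there are charts $f_1$ on $E_1$ and $f_2$ on $E_2$ with
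\[x=f_1(u,b)\qquad\text{and}\qquad f_1(u,b_i)=f_2(\bar u,\bar b_i)\quad\text{for all }i\in[m].\]

\begin{lemma}\label{zeta}
The following hold.
\begin{enumerate}
\item If $\rel C\models\zeta(c)$, then $h(c)\neq(1,1)$.
\item If $f$ is a chart on $E$ in $\rel C$ and $v\in E$, then $\rel C\models\zeta(f(v,0))$.
\item There is $n_0$ such that every chart $f$ on $\Z_2^{n_0}$ in $\rel C$ satisfies $\rel C\models\zeta(f(0,z))$ for some $z\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $f_1,f_2$ witness $\zeta(c)$, and suppose that $h(c)\in U^{\rel B}$. By Lemma~\ref{charts}(1), we have $h(f_1(u,\cdot))=(1,\varphi_1(\cdot))$ for a linear form $\varphi_1$. Hence $h(f_2(\bar u,\bar b_1))\in U^{\rel B}$, and likewise $h(f_2(\bar u,\cdot))=(1,\varphi_2(\cdot))$ for a linear form $\varphi_2$. Now
\[\varphi_1(b)=\sum_i\varphi_1(b_i)=\sum_i\varphi_2(\bar b_i)=\varphi_2(0)=0,\]
so $h(c)=(1,0)$.

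(2) The linear map $\alpha_1\colon E_1\to E$ with $u\mapsto v$ and $b_i\mapsto0$ induces a linear map $\alpha_2\colon E_2\to E$. The charts $f\alpha_1$ and $f\alpha_2$ are witnesses.

(3) Let $\Sigma$ be the set of vectors of even weight in $\Z_2^m$. Let $n_0$ be given by the Hales-Jewett theorem for $\Sigma$, with one colour for each $\group$-orbit of $m$-tuples. View a word $y\in(\Z_2^m)^{n_0}$ as a matrix whose columns are its letters. If $y^1,\dots,y^m\in\Z_2^{n_0}$ are its rows, put
\[\tau(y)=(f(0,y^1),\dots,f(0,y^m))\in C^m.\]
There is a line $w$ over $\Sigma$ such that all the tuples $\tau(w(a))$ with $a\in\Sigma$ lie in one orbit.

We now substitute a letter $o\in\Z_2^m$ of \emph{odd} weight. For each $i\in[m]$ we have $o+\delta_i\in\Sigma$. The tuples $\tau(w(o))$ and $\tau(w(o+\delta_i))$ agree outside entry $i$, and the second one lies in the orbit of $\tau(w(0))$. Since $\group$ is $m$-determined, some $\gamma\in\group$ maps $\tau(w(0))$ to $\tau(w(o))$.

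The rows of $w(0)$ have sum $0$. The rows of $w(o)$ have sum $z$, where $z\neq0$ is the indicator vector of the positions of $*$ in $w$. We can therefore define linear maps $\alpha_1\colon E_1\to\Z_2^{n_0}$ and $\alpha_2\colon E_2\to\Z_2^{n_0}$ by
\[\alpha_1(u)=0,\quad\alpha_1(b_i)=w(o)^i,\qquad\alpha_2(\bar u)=0,\quad\alpha_2(\bar b_i)=w(0)^i.\]
The charts $f_1=f\alpha_1$ and $f_2=\gamma\circ(f\alpha_2)$ witness $\zeta(f(0,z))$.
\end{proof}

\subsection{Null elements}

Consider a pp-formula $\psi(r,p,x_1,x_2,x_3)$, where $r$ is a variable, $p$ is a possibly empty tuple of variables, and $x_1,x_2,x_3$ are tuples of a common length $d\geq1$. Given values $c$ and $a$ in $\rel C$ for $r$ and $p$, let $\psi[c,a]$ be the structure on $C^d$ with the ternary relation defined by $\psi(c,a,\cdot,\cdot,\cdot)$.

\begin{definition}
The formula $\psi$ is a \emph{test} if $\psi[c,a]\to\rel T$ for all $c$ and $a$ with $h(c)\in U^{\rel B}$. An element $c\in C$ is \emph{null} if $\rel T\to\psi[c,a]$ for some test $\psi$ and some $a$.
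\end{definition}

An endomorphism $e$ of $\rel C$ induces a homomorphism $\psi[c,a]\to\psi[e(c),e(a)]$. Hence endomorphisms send null elements to null elements.

\begin{lemma}\label{null-base}
If $f$ is a chart in $\rel C$ and $\rel C\models\zeta(f(0,z))$, then $f(z,z)$ is null.
\end{lemma}
\begin{proof}
Let $\psi(r,x_1,x_2,x_3)$ state that there is a chart $g$ on $\Z_2^3$ with
\[r=g(\mathbf 1,\mathbf 1),\qquad x_i=g(\mathbf 1,\delta_i)\ \text{ for }i\in[3],\qquad\zeta(g(\delta_i,\delta_j))\ \text{ for }i\neq j.\]

We claim that $\psi$ is a test. Suppose that $h(c)\in U^{\rel B}$ and that $g$ witnesses $\psi(c,x_1,x_2,x_3)$. There is a linear $\ell\colon\Z_2^3\to V_2$ with $h(g(v,w))=\eta(\ell(v),\ell(w))$ for all $v,w$. Put $y^i=\ell(\delta_i)$ and $y=y^1+y^2+y^3$. Since $\eta(y,y)=h(c)$, we have $y\neq0$.

By Lemma~\ref{zeta}(1), $\eta(y^i,y^j)\neq(1,1)$ for $i\neq j$. So the non-zero vectors among $y^1,y^2,y^3$ have pairwise distinct values of $\nu$. The least of these values is therefore $\nu(y)$, and exactly one $y^i$ is non-zero at that position. Since $h(x_i)=\eta(y,y^i)$, the second coordinate of $h$ is a homomorphism $\psi[c]\to\rel T$. This proves the claim.

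It remains to check that $a\mapsto f(z,az)$ is a homomorphism $\rel T\to\psi[f(z,z)]$. Let $(a_1,a_2,a_3)$ be a tuple of $\rel T$, define a linear map by $\alpha(\delta_i)=a_iz$, and take $g=f\alpha$. Then $g(\mathbf 1,\mathbf 1)=f(z,z)$ and $g(\mathbf 1,\delta_i)=f(z,a_iz)$. For $i\neq j$, the element $g(\delta_i,\delta_j)$ is one of $f(0,0)$, $f(z,0)$ and $f(0,z)$. The first two satisfy $\zeta$ by Lemma~\ref{zeta}(2), and the third does by assumption.
\end{proof}

\begin{lemma}\label{null-closure}
Let $f$ be a chart in $\rel C$ such that $f(v,v)$ is null.
\begin{enumerate}
\item If $f(w,w)$ is null, then $f(v+w,v+w)$ is null.
\item If $f(v,w)\in I^{\rel C}$, then $f(w,w)$ is null.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\theta(r,r_1,r_2)$ state that some chart $g$ on $\Z_2^2$ satisfies $r=g(\mathbf 1,\mathbf 1)$ and $r_i=g(\delta_i,\delta_i)$ for $i=1,2$. By Lemma~\ref{charts}(2), if $\rel C\models\theta(c,c_1,c_2)$ and $h(c)\in U^{\rel B}$, then $h(c_i)\in U^{\rel B}$ for some $i$.

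Let the tests $\psi_1$ and $\psi_2$ witness that $f(v,v)$ and $f(w,w)$ are null. Let $\psi$ be the formula
\[\theta(r,r_1,r_2)\land\psi_1(r_1,p_1,x_1,x_2,x_3)\land\psi_2(r_2,p_2,x'_1,x'_2,x'_3),\]
with parameter tuple $(r_1,r_2,p_1,p_2)$ and with $(x_i,x_i')$ as its $i$th argument. The structure $\psi[c,(c_1,c_2,a_1,a_2)]$ has an empty relation if $\theta(c,c_1,c_2)$ fails. Otherwise it is the product $\psi_1[c_1,a_1]\times\psi_2[c_2,a_2]$, and if $h(c)\in U^{\rel B}$, then one of the factors maps to $\rel T$. So $\psi$ is a test.

The formula $\theta$ holds for $c=f(v+w,v+w)$, $c_1=f(v,v)$ and $c_2=f(w,w)$. For suitable $a_1$ and $a_2$, the structure $\rel T$ maps to both factors, and hence to their product. So $c$ is null.

(2) Let $\theta(r,r_1)$ state that some chart $g$ on $\Z_2^2$ satisfies $r_1=g(\delta_1,\delta_1)$, $r=g(\delta_2,\delta_2)$ and $I(g(\delta_1,\delta_2))$. By Lemma~\ref{charts}(3), if $\rel C\models\theta(c,c_1)$ and $h(c)\in U^{\rel B}$, then $h(c_1)\in U^{\rel B}$. Thus, if $\psi_1$ witnesses that $f(v,v)$ is null, then $\theta(r,r_1)\land\psi_1(r_1,p_1,x_1,x_2,x_3)$ is a test. It witnesses that $f(w,w)$ is null, because $\theta(f(w,w),f(v,v))$ holds.
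\end{proof}

\begin{lemma}\label{support}
Suppose that no element of $U^{\rel C}$ is null. For $f\in\pol(\rel A,\rel C)$ of arity $N$, let
\[S(f)=\{i\in N\mid f(\delta_i,\delta_i)\text{ is not null}\}.\]
Then $0<|S(f)|<n_0$. Moreover, $S(f^\pi)=\pi(S(f))$ for all $\pi\colon N\to N'$, and $S(e\circ f)\subseteq S(f)$ for all $e\in\End(\rel C)$.
\end{lemma}
\begin{proof}
Consider the set of vectors $v$ for which $f(v,v)$ is null. It contains $0$ by Lemmas~\ref{zeta}(2) and~\ref{null-base}. By Lemma~\ref{null-closure} and~\eqref{unary}, it is closed under addition and under shrinking the support of a vector. Therefore
\begin{equation}\label{null-support}
f(v,v)\text{ is null}\iff\supp v\cap S(f)=\emptyset.
\end{equation}
Since $f(\mathbf 1,\mathbf 1)\in U^{\rel C}$ is not null, $S(f)$ is non-empty.

Suppose that $|S(f)|\geq n_0$, and restrict $f$ to the span of $n_0$ unit vectors indexed by elements of $S(f)$. Lemmas~\ref{zeta}(3) and~\ref{null-base} give a non-zero $z$ in this span such that $f(z,z)$ is null. This contradicts~\eqref{null-support}.

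For $j\in N'$ we have $f^\pi(\delta_j,\delta_j)=f(v,v)$, where $v$ is the indicator vector of $\pi^{-1}(j)$. So~\eqref{null-support} gives $S(f^\pi)=\pi(S(f))$. The last claim holds because endomorphisms preserve null elements.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{hard}]
Suppose first that some element of $U^{\rel C}$ is null, as witnessed by a test $\psi$. Form the pp-power of $\rel C$ whose elements are the tuples $(c,a,x)$, and whose relation consists of the triples
\[\bigl((c,a,x_1),(c,a,x_2),(c,a,x_3)\bigr)\quad\text{with}\quad\rel C\models U(c)\land\psi(c,a,x_1,x_2,x_3).\]
Up to isolated points, it is the disjoint union of the structures $\psi[c,a]$ with $c\in U^{\rel C}$. Each of them maps to $\rel T$, and $\rel T$ maps to one of them. So $\rel C$ pp-constructs $\rel T$.

Suppose now that no element of $U^{\rel C}$ is null, so that Lemma~\ref{support} applies. Call $F\in\pol(\rel A,\rel C)$ \emph{stable} if $S(e\circ F)=S(F)$ for all $e\in\End(\rel C)$. For any polymorphisms $F_1,\dots,F_q$, there is an endomorphism $e$ such that all $e\circ F_i$ are stable: choose one that minimises $\sum_i|S(e\circ F_i)|$.

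The sizes $|S(F)|$ are bounded. We can thus choose a stable $f$ for which $|S(f)|$ is largest among the stable polymorphisms of all arities. Let $N$ be its arity, and fix $k_0\in S(f)$. The set $O=\{e\circ f\mid e\in\End(\rel C)\}$ is a relation on $C$ of arity $|A^N|$. It is preserved by the polymorphisms of $\rel C$, and hence it is pp-definable.

Let $\pi\colon N\times[3]\to N$ be the projection. For $i\in[3]$, let $\pi_i\colon N\times[3]\to N\times\{0,1\}$ send $(k,j)$ to $(k,1)$ if $j=i$, and to $(k,0)$ otherwise. Let $\rel D$ be the structure whose elements are all maps $A^{N\times\{0,1\}}\to C$ and whose relation is
\[\{(F^{\pi_1},F^{\pi_2},F^{\pi_3})\mid F\in\pol(\rel A,\rel C)\text{ has arity }N\times[3]\text{ and }F^\pi\in O\}.\]
This is a pp-power of $\rel C$.

We map $\rel T$ to $\rel D$ by sending $a\in\{0,1\}$ to the minor of $f$ along $k\mapsto(k,a)$. The tuple of $\rel T$ whose entry $1$ is in position $j$ is witnessed by the minor of $f$ along $k\mapsto(k,j)$.

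Conversely, take a finite substructure of $\rel D$, and choose a witness $F$ for each of its triples. Choose one endomorphism $e$ such that $e\circ F$ is stable for all these witnesses. For each witness, the stability of $f$ and the condition $F^\pi\in O$ give
\[\pi(S(e\circ F))=S(e\circ F^\pi)=S(f).\]
By the choice of $f$ we also have $|S(e\circ F)|\leq|S(f)|$. So there is exactly one $j\in[3]$ with $(k_0,j)\in S(e\circ F)$. The set $S(e\circ F^{\pi_i})=\pi_i(S(e\circ F))$ then contains $(k_0,1)$ exactly when $i=j$.

Send an element $x$ of the substructure to $1$ if it is a polymorphism and $(k_0,1)\in S(e\circ x)$, and to $0$ otherwise. We have just shown that this is a homomorphism to $\rel T$. By compactness, $\rel D\to\rel T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first and last items are Propositions~\ref{saip} and~\ref{blpaip}. The sandwich $\rel W(V_2)$ is $\omega$-categorical and tractable by Lemma~\ref{tractable}.

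For the third item, let $\rel H$ be homogeneous in a finite signature whose arities are at most $k$, where $k\geq2$. Suppose that a reduct $\rel H'$ of $\rel H$ has a pp-power $\rel C$, with domain $H^d$, such that $\rel A\to\rel C\to\rel B$. The componentwise action of $\aut(\rel H)$ on $H^d$ gives an oligomorphic group $\group\leq\aut(\rel C)$.

This group is $(k+1)$-determined. Indeed, take two $(k+1)$-tuples over $H^d$ whose corresponding $k$-subtuples lie in the same orbits, and view them as tuples over $H$. Any $k$ of their coordinates come from at most $k$ entries, so the two tuples satisfy the same atomic formulas. By homogeneity they lie in one orbit.

By Theorem~\ref{hard}, $\rel C$ pp-constructs $\rel T$. Hence $\rel H'$ pp-constructs every finite structure, and $\CSP(\rel H')$ is NP-hard.
\end{proof}

\begin{thebibliography}{BGW\v Z20}

\bibitem[ABD09]{ABD} A.~Atserias, A.~Bulatov, and A.~Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoret. Comput. Sci.} 410, 2009.

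\bibitem[Bar19]{Barto} L.~Barto. Promises make finite (constraint satisfaction) problems infinitary. In \emph{LICS}, 2019. arXiv:1909.04878.

\bibitem[BBKO21]{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v sal. Algebraic approach to promise constraint satisfaction. \emph{J. ACM} 68, 2021.

\bibitem[BK16]{BK} L.~Barto and M.~Kozik. Robustly solvable constraint satisfaction problems. \emph{SIAM J. Comput.} 45, 2016.

\bibitem[BOP18]{BOP} L.~Barto, J.~Opr\v sal, and M.~Pinsker. The wonderland of reflections. \emph{Israel J. Math.} 223, 2018.

\bibitem[BN06]{BN} M.~Bodirsky and J.~Ne\v set\v ril. Constraint satisfaction with countable homogeneous templates. \emph{J. Logic Comput.} 16, 2006.

\bibitem[Bra22]{Brady} Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

\bibitem[BGW\v Z20]{BGWZ} J.~Brakensiek, V.~Guruswami, M.~Wrochna, and S.~\v Zivn\'y. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. \emph{SIAM J. Comput.} 49, 2020.

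\bibitem[CDG13]{CDG} H.~Chen, V.~Dalmau, and B.~Gru{\ss}ien. Arc consistency and friends. \emph{J. Logic Comput.} 23, 2013.

\bibitem[C\v Z23]{CLAP} L.~Ciardo and S.~\v Zivn\'y. CLAP: a new algorithm for promise CSPs. \emph{SIAM J. Comput.} 52, 2023.

\bibitem[GR71]{GR} R.~L. Graham and B.~L. Rothschild. Ramsey's theorem for $n$-parameter sets. \emph{Trans. Amer. Math. Soc.} 159, 1971.

\bibitem[HJ63]{HJ} A.~W. Hales and R.~I. Jewett. Regularity and positional games. \emph{Trans. Amer. Math. Soc.} 106, 1963.

\bibitem[Mac91]{Macpherson} D.~Macpherson. Interpreting groups in $\omega$-categorical structures. \emph{J. Symbolic Logic} 56, 1991.

\bibitem[Mot25]{Mottet} A.~Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740.

\bibitem[NB95]{NB} B.~Nebel and H.-J. B\"urckert. Reasoning about temporal relations: a maximal tractable subclass of Allen's interval algebra. \emph{J. ACM} 42, 1995.

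\bibitem[PRS$^+$25]{PRSSW} M.~Pinsker, J.~Rydval, M.~Sch\"obi, C.~Spiess, and P.~Winkler. Three fundamental questions in infinite-domain constraint satisfaction. arXiv:2502.06621.

\bibitem[RS26]{RS} J.~Rydval and C.~Spiess. Sampling as a reduction between constraint satisfaction problems. arXiv:2612.39370.

\bibitem[Zhu25]{Zhuk} D.~Zhuk. Singleton algorithms for the constraint satisfaction problem. arXiv:2509.18434.

\end{thebibliography}
\end{document}
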